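# Tableau Cuts for Integer Programs: Feasible versus Infeasible Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *tableau cut* is a cut derived from rows of a simplex tableau, usually at a feasible basis. We show that insisting on feasibility can cost an exponential factor. We give a mixed 0,1 program with $n$ binary variables that is solved by one Gomory mixed integer cut from an infeasible basis. Yet every exact proof of optimality for it has size $2^{\Omega(n)}$ if it uses only variable branching, lift-and-project cuts, and arbitrary cuts from at most $n/20$ tableau rows at fractional feasible bases. When infeasible bases are allowed, single rows suffice. Fractional cuts then polynomially simulate Chvátal cuts and, for mixed 0,1 programs to which redundant inequalities may be added, eight mixed integer cuts imply any split cut. We also prove that it is NP-hard to optimize over each of the five tableau closures whose complexity Cornuéjols and Li left open.

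Key Words: Integer programming, Gomory cut, multi-row cut, branch-and-cut, elementary closure.

## 1 Introduction

Chvátal cuts [12] and split cuts [13] are the same as Gomory's fractional cuts [22] and mixed integer cuts [21] when arbitrary combinations of constraints are allowed. Solvers read their Gomory cuts from rows of feasible tableaux [5]. Cornuéjols and Li [14], who asked which families of cuts differ intrinsically, showed that such restrictions weaken the elementary closures. They left open the complexity of the five resulting tableau closures. It is now known that infeasible bases are needed to describe the split closure [1], and that the tableau closures of fractional cuts do not commute with taking faces [15].

These results concern one round of cuts. They do not say whether a few more tableau cuts make up the loss. The question matters because much work has gone into two ways of strengthening tableau cuts. One extracts more from a given tableau, through group cuts [23], knapsack cuts [20] or several rows [2]. The other moves to different bases [6, 17, 19].

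Our main result, item (5) below, is that the first approach cannot replace infeasible bases. On a very simple mixed 0,1 program, one cut from an infeasible basis does what requires exponentially many cuts from feasible bases. This holds for every choice of pivots, rows and cut-generating functions, for cuts of any rank from up to $n/20$ rows, and in the presence of variable branching. The bound concerns exact proofs; we also bound the gap left by a shorter proof in terms of its coefficients. The lower bounds of Pudlák [27] and Dash [16] apply to all Chvátal or split cuts, so they do not separate tableau cuts from these families. The bounds in [7] that exploit sparsity do not cover tableau cuts, whose disjunctions can be dense.

We complement this with simulation theorems for infeasible bases, and we settle the five complexity questions. Hardness was known for the full Chvátal closure [18, 26] and the full split closure [11].

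## 2 Several Families of Tableau Cuts

Let $P=\{(x,y)\in R^{n+p} \mid Ax+Gy\le b\}$ be rational, with $x$ required to be integral. The system contains $x\ge0$ and $y\ge0$, and in the 0,1 case also $x\le1$. We write $\{t\}=t-\lfloor t\rfloor$, componentwise for vectors.

A *basis* $B$ is a set of $n+p$ linearly independent inequalities of the system. Its *basic solution* is the point where they are all tight. The basis is *feasible* if this point is in $P$, and *fractional* if its $x$ part is not integral. A variable $x_j$ is *nonbasic* if $B$ contains a bound on it. The *tableau* expresses the other variables and slacks in terms of the slacks $s_i$, $i\in B$. The closure of a family is the set of points of $P$ that satisfy all its cuts. We use the names of [14].

### 2.1 Chvátal cuts, split cuts and $P_C$, $P_D$

In the pure case, if $c$ is integral and $cx\le\delta$ is valid for $P$, then $cx\le\lfloor\delta\rfloor$ is a *Chvátal cut*. For $(\pi,\pi_0)\in Z^{n+1}$, an inequality valid for both $P\cap\{\pi x\le\pi_0\}$ and $P\cap\{\pi x\ge\pi_0+1\}$ is a *split cut*. The closures are $P_C$ and $P_D$. *Lift-and-project cuts* [4] are the split cuts for the disjunctions $x_j\le0$ or $x_j\ge1$.

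### 2.2 Fractional cuts and $P_{FB}$, $P_{FBF}$

Let $p=0$ and let $A,b$ be integral. For a basis $A_Bx\le b_B$, the set
$$\Gamma_B=\{u\in[0,1)^n \mid uA_B\in Z^n\}$$
is Gomory's group [22] under addition modulo 1. Its order is $|\det A_B|$. Each $u\in\Gamma_B$ gives the Chvátal cut
$$C_B(u):\quad uA_Bx\le\lfloor ub_B\rfloor,\qquad\text{that is,}\qquad us\ge\{ub_B\}.$$
If an inequality of the system has normal $\lambda A_B$, the *fractional cut* from the tableau row of its slack is $C_B(\{-\lambda\})$. Here $x_j$ is the slack of $-x_j\le0$. As in [14], every row may be used, even if its right-hand side is integral. The closures over all bases and over feasible bases are $P_{FB}$ and $P_{FBF}$.

### 2.3 Mixed integer cuts and $P_{MIB}$, $P_{MIBF}$

Consider a row $x_l+\sum_{i\in B}\bar a_is_i=\bar a_0$, with $f_i=\{\bar a_i\}$ and $f_0>0$. Its *mixed integer cut* is $\sum_i\psi_is_i\ge1$, where
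$$\psi_i=\min\Big\{\frac{f_i}{f_0},\frac{1-f_i}{1-f_0}\Big\}\ \text{ if $s_i$ is a variable } x_j,\qquad \psi_i=\max\Big\{\frac{\bar a_i}{f_0},\frac{-\bar a_i}{1-f_0}\Big\}\ \text{ otherwise.}$$
This is a split cut. Slacks are treated as continuous, as in [14]. Our results are unchanged if the slacks $1-x_j$ are treated as integral. The closures over all bases and over feasible bases are $P_{MIB}$ and $P_{MIBF}$. In [14], following [6], $P_{MIB}$ is identified with the strengthened lift-and-project closure.

### 2.4 Intersection cuts and $P_{IBF}$

The inequalities of a basis define a cone $K_B$. An *intersection cut* [3] is an inequality valid for both $K_B\cap\{x_j\le\pi_0\}$ and $K_B\cap\{x_j\ge\pi_0+1\}$, where $\pi_0\in Z$. The closure over feasible bases is $P_{IBF}$.

### 2.5 Cuts from $r$ rows

Choose at most $r$ rows of the tableau of $B$. Consider the points $(x,y)$ such that:

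- the inequalities of $B$ and all bounds on the variables hold;
- every slack whose row was chosen is nonnegative;
- $x_j$ is integral if it is nonbasic or its row was chosen.

Any inequality valid for this set is an *$r$-row cut*. Thus mixed integer cuts, one-row group cuts and all knapsack cuts from a tableau row are 1-row cuts. Every cut-generating function applied to $r$ rows, with any lifting of the nonbasic variables $x_j$, gives an $r$-row cut.

### 2.6 Branch-and-cut proofs

Consider a mixed 0,1 maximization problem. An *$r$-row proof* consists of a tree that branches on variables $x_j$, and a sequence of cuts. Each cut has a *scope*, which is a face of the cube $[0,1]^n$. An *LP of a face $H$* consists of the original constraints, the bounds that define $H$, and any selection of earlier cuts whose scopes contain $H$. A cut with scope $H$ must be

(a) an $r$-row cut from a fractional feasible basis of an LP of $H$, or

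(b) valid for all points of an LP of $H$ at which a prescribed set of at most $r$ variables $x_j$ is integral.

Every cut is then valid for the feasible solutions in its scope. Type (b) includes lift-and-project cuts and redundant inequalities. The model allows local cuts, global cuts, and the removal and reuse of cuts.

Each leaf of the tree is a face, and at the end it receives an LP. The *bound* of the proof is the largest value of these LPs. The proof is *exact* if its bound is the optimal value. Its *size* is the number of cuts plus the number of leaves.

## 3 Comparison of the Families

Table 1 summarizes this section. We begin with the simulations and end with the separation.

| Cuts allowed | Setting | Number needed | Item |
|---|---|---|---|
| fractional, all bases | pure integer | at most $16\log_2\Delta$ per Chvátal cut | (1) |
| mixed integer, all bases | mixed 0,1, redundant inequalities allowed | at most 8 per split cut | (2) |
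| fractional or mixed integer, feasible bases | pure 0,1, after a reformulation | one per Chvátal cut | (3) |
| $n/20$ rows, fractional feasible bases | mixed 0,1, redundant inequalities and branching allowed | size $2^{\Omega(n)}$ for one mixed integer cut | (4), (5) |

Table 1: The cost of restricting to tableau cuts ($\Delta$ is a basis determinant)

**(1) In the pure case, fractional cuts from all bases polynomially simulate Chvátal cuts:**

Let $cx\le\lfloor\delta\rfloor$ be a Chvátal cut for $P\neq\emptyset$. Let $B$ be an optimal basis for $\max cx$, and put $\Delta=|\det A_B|$. We construct at most $16\log_2\Delta$ successive fractional cuts that imply it.

We have $c=\lambda A_B$ with $\lambda\ge0$ and $\lambda b_B\le\delta$. Put $u^*=\{\lambda\}$. Adding $\lfloor\lambda\rfloor A_Bx\le\lfloor\lambda\rfloor b_B$ to $C_B(u^*)$ gives $cx\le\lfloor\lambda b_B\rfloor$. So it suffices to imply $C_B(u^*)$.

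Call $u\in\Gamma_B$ *available* once $C_B(u)$ has been added to the system. If $u$ is available, the row of the slack of $C_B(u)$ in the tableau of $B$ makes $\{-u\}$ available.

Now let $u\ne v$ be available, with $u_i\ge v_i>0$ for some $i$. Let $a_1,\dots,a_n$ be the rows of $A_B$. Replace the $i$-th inequality of $B$ by $C_B(u)$. In this new basis,
$$vA_B=\frac{v_i}{u_i}\,uA_B+\sum_{j\ne i}\mu_ja_j$$
for some numbers $\mu_j$. Since $\lceil v_i/u_i\rceil=1$, the fractional cut from the slack of $C_B(v)$ has normal
$$(u-v)A_B+\sum_{j\ne i}\lceil\mu_j\rceil a_j .$$
The row of the slack of this cut in the tableau of $B$ makes $\{v-u\}$ available.

Negation preserves supports. Using one negation before this step and at most one after it, we conclude: *if the supports of two available elements meet, four cuts make their sum available.* In particular, an element can be doubled. Zero elements are discarded.

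The row of $x_j$ gives $\gamma_j=\{e_jA_B^{-1}\}$, and these elements generate $\Gamma_B$. Let $d_j$ be the index of $\langle\gamma_1,\dots,\gamma_{j-1}\rangle$ in $\langle\gamma_1,\dots,\gamma_j\rangle$. Then $\prod_jd_j=\Delta$, and $u^*=\sum_jk_j\gamma_j$ in $\Gamma_B$ with $0\le k_j<d_j$. Make the elements $\{2^l\gamma_j\}$ with $2^l<d_j$ available. Their number is
$$\ell=\sum_j\lceil\log_2d_j\rceil\le2\log_2\Delta,$$
and $u^*$ is the sum of some of them. While two terms of this sum have supports that meet, replace them by their sum. The total cost is at most $8\ell$ cuts.

The remaining terms $u^1,\dots,u^q$ have disjoint supports, so they add up to $u^*$ as real vectors. The sum of their cuts is
$$u^*A_Bx\le\sum_h\lfloor u^hb_B\rfloor\le\lfloor u^*b_B\rfloor,$$
as required. The $d_j$ and $k_j$ can be computed in polynomial time by Hermite normal forms.

For $t$ successive Chvátal cuts, choose each $B$ among the original inequalities and the final cuts $C_B(u^h)$ of the earlier steps. Stop if these become infeasible. The largest coefficient of these inequalities grows by a factor of at most $n$ per step. Hence $O(nt^2\log M)$ fractional cuts suffice, where $M=\max\{2,n,\max|A_{ij}|\}$.

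**(2) In the mixed 0,1 case, eight mixed integer cuts from all bases imply any split cut, if redundant inequalities may be added to the system:**

Write the split cut as $\alpha\ge0$, where $\alpha$ is a rational affine function of $(x,y)$. If both sides of the disjunction miss $P$, take $\alpha=-1$. In every case $\alpha$ is bounded below on $P$, because a nonempty side has the same recession cone as $P$. Below, we skip any cut that is already valid.

There are $t_1,t_2>0$ such that
$$S_1=\alpha+t_1(\pi x-\pi_0)\ge0,\qquad S_2=\alpha+t_2(\pi_0+1-\pi x)\ge0$$
are valid for $P$. This follows from Farkas' lemma for a nonempty side, and by taking the multiplier large for an empty side.

Suppose first that $\pi_i=1$, and that some other variable $v$ has coefficient zero in $\pi x$ and nonzero in $\alpha$. Add $S_1\ge0$ and $S_2\ge0$ to the system. With the nonnegativity constraints of all variables except $x_i$ and $v$, they form a basis. The row of $x_i$ is
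$$\pi x+\frac{S_2-S_1}{t_1+t_2}=\pi_0+\frac{t_2}{t_1+t_2}.$$
Its mixed integer cut is $S_1/t_1+S_2/t_2\ge1$, which is $\alpha\ge0$.

In general, suppose $n\ge2$ and choose $\rho_j\in\{x_j,1-x_j\}$ for $j=1,2$. Change $(\pi_1,\pi_2)$ to $(1,0)$, and adjust $\pi_0$ so that $\pi x-\pi_0$ changes by a linear combination of $\rho_1$ and $\rho_2$. For large $M$, the inequality $\alpha+M\rho_1+M\rho_2\ge0$ is a split cut for the new disjunction, and the special case applies. The four choices cost four cuts. After that, both inequalities $\alpha+M\rho_1\ge0$ are lift-and-project cuts on $x_2$. They cost two more cuts, with $v=x_1$.

Now $\alpha\ge0$ is a lift-and-project cut on $x_1$, as it is from the start when $n=1$. It costs one cut unless $\alpha$ depends only on $x_1$. In that case, each of the faces $x_1=0$ and $x_1=1$ on which $\alpha<0$ misses the current polyhedron. So $x_1\ge\epsilon$, respectively $x_1\le1-\epsilon$, is redundant for some $0<\epsilon<1$. At most two mixed integer cuts round these bounds, and they imply $\alpha\ge0$.

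**(3) Every pure 0,1 program $P$ has a pure 0,1 extended formulation $\hat P$, computable in polynomial time, such that**
$$\mathrm{proj}_x\hat P_{FBF}=\mathrm{proj}_x\hat P_{FB}=P_C,\qquad P_D\subseteq\mathrm{proj}_x\hat P_{MIB}\subseteq\mathrm{proj}_x\hat P_{MIBF}\subseteq P_C:$$

Let $L$ be the least integer with $2^{L-2}\ge n^2\max|A_{ij}|$. Every integer of absolute value at most $2^{L-2}$ has an expansion with $L$ digits 0,1 in base $-2$. Let $x_0$ denote the constant 1. Add 0,1 variables $z,w_{jl},w'_{jl}$ for $0\le j\le n$ and $0\le l<L$, together with the equations
$$w_{jl}+w'_{jl}=x_j,\qquad z=\sum_{j,l}(-2)^lw_{jl},$$
each written as two inequalities.

Setting $w=0$, $w'_{jl}=x_j$ and $z=0$ defines an affine map $\iota:P\to\hat P$ with integral coefficients. Chvátal cuts and split cuts for $\hat P$ pull back to cuts of the same kind for $P$. Hence $\iota(P_C)\subseteq\hat P_{FB}$ and $\iota(P_D)\subseteq\hat P_{MIB}$.

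Conversely, by the beginning of (1), $P_C$ is defined by $P$ and the cuts $C_B(u)$ with $B$ feasible and $ub_B\notin Z$. For such a cut, put $c=uA_B$ and $c_0=-\lfloor ub_B\rfloor$. Each of $c_0,\dots,c_n$ has absolute value at most $2^{L-2}$. Extend $B$ by one inequality from each equation. Also add $w'_{jl}\ge0$ if the $l$-th digit of $c_j$ is 1, and $w_{jl}\ge0$ otherwise.

At the new basic solution, $w_{jl}$ and $w'_{jl}$ lie in $\{0,x_j\}$, and $z=cx+c_0=\{ub_B\}$. So the basis is feasible. The row of $z$ is
$$z+us+(\text{an integral combination of the new nonbasic variables and slacks})=\{ub_B\}.$$
Its fractional cut is $C_B(u)$. Its mixed integer cut implies $C_B(u)$, because the slacks of the equations vanish on $\hat P$ and $\psi_i\le u_i/f_0$ for $i\in B$. This remains true if slacks are treated as integral.

**(4) The following program is solved by one mixed integer cut from an infeasible basis:**

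Let $m\ge2$, $k=5m$ and $n=4k$. Partition $N=\{1,\dots,n\}$ into pairs $N_1,\dots,N_{2k}$, and write $x(S)=\sum_{j\in S}x_j$. Consider
$$(E)\qquad\begin{array}{rl}\max& x(N)-y\\ &2x(N)-y\le2k+1,\\ &x(N\setminus N_i)-y\le k\qquad(i=1,\dots,2k),\\ &x\in\{0,1\}^n,\quad y\ge0.\end{array}$$
The first constraint is a variant of Jeroslow's example [25]. Let
$$\varphi(t)=\max\{0,\ t-k,\ 2t-2k-1\}.$$
For $x\in\{0,1\}^n$, the point $(x,y)$ is feasible if and only if $y\ge\varphi(x(N))$. So the optimal value is $k$.

The LP value is $k+1/2$. It is attained at $x_j=(k+1/2)/n$, $y=0$, where only the first constraint and $y\ge0$ are tight. Hence every optimal basis contains these two inequalities.

Take the basis consisting of the first constraint, $y\ge0$, and $x_j\ge0$ for $j\ge2$. The row of $x_1$ is $x(N)-y/2+s/2=k+1/2$. Its mixed integer cut is $s+y\ge1$, that is, $x(N)-y\le k$.

Let $(E')$ be the pure program obtained by deleting $y$. The same construction gives $x(N)\le k$. For $(E')$, this inequality is also the fractional cut from any fractional row of any optimal tableau. To see this, halve the first constraint and subtract it from the pair constraints in the basis. Up to signs, the result is the incidence matrix of a laminar family, which is totally unimodular. So $\Gamma_B$ has order 2, and its nonzero element gives $x(N)\le k$.

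**(5) Every exact $(n/20)$-row proof for $(E)$ or $(E')$ has size at least $(3/2)^{n/20}$:**

Consider an $m$-row proof for $(E)$ of size less than $(3/2)^m$. We show that its bound exceeds $k$. More precisely, if its cuts have integral data and coefficients of absolute value at most $M\ge2$, the bound is at least $k+1/(nM)$. The proof for $(E')$ is obtained by omitting $y$.

*Step 1. At a fractional feasible basis of an LP of any face $H$, at least $k$ variables $x_j$ are basic.*

Let $(x,y)$ be the basic solution, and suppose that $x(N)-y\le k$. Then $y\ge\varphi(x(N))$. The fractional point $x$ is a proper convex combination of 0,1 points of $H$ whose coordinate sums are $\lfloor x(N)\rfloor$ or $\lceil x(N)\rceil$. Since $\varphi$ is affine between consecutive integers, $(x,y)$ is a proper convex combination of feasible solutions in $H$. These satisfy the LP, so $(x,y)$ is not a vertex, a contradiction.

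Therefore $y<x(N)-k$. The first constraint then gives $x(N)<k+1$, and the pair constraints give $x(N_i)>0$ for all $i$. So at least $2k$ coordinates are positive and at most $k$ equal 1. At least $k$ are fractional, hence basic.

*Step 2. A face for each inequality, and a point that avoids the small faces.*

A *$k$-point* is a vector $z\in\{0,1\}^n$ with $z(N)=k$. For every $k$-point, $(z,0)$ is feasible.

Let $\gamma$ be a cut or an original constraint, say $ax+\beta y\le a_0$, with scope $H$. The scope of an original constraint is the whole cube. Let $F(\gamma)$ be the smallest face of the cube containing all $k$-points $z\in H$ with $az=a_0$. It is empty if there are none.

These points maximize $az$ over the $k$-points of $H$. They therefore select the free coordinates of $H$ with the largest coefficients, and differ only in how they break ties. So $a$ has a single value $t$ on the free coordinates of $F(\gamma)$, and
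$$ax-a_0=t\,(x(N)-k)\qquad\text{for all }x\in F(\gamma).\tag{$*$}$$

Call a face *small* if it fixes at least $m$ coordinates. We dispose of small faces in the way that wide clauses are disposed of in resolution lower bounds [8]. Choose $x^\circ\in\{0,1\}^n$ by giving each pair $N_i$ one of the values 01, 10, 11, uniformly and independently. A given small face contains $x^\circ$ with probability at most $(2/3)^m$. By the assumption on the size, we can fix $x^\circ$ so that it lies in no small leaf and in no small face $F(\gamma)$ of a cut. The point $x^\circ$ serves only to select faces.

Call $\gamma$ *harmless* if either

- $x^\circ\notin F(\gamma)$, or
- $F(\gamma)$ is not small and $a_j\le0$ on its free coordinates.

The first constraint of $(E)$ has an empty face. The $i$-th pair constraint has the face $x(N_i)=0$, which misses $x^\circ$. So these constraints are harmless. All points constructed below have $y=0$ and lie in the face under consideration, so they satisfy the bounds.

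*Step 3. Let $F$ be a face that contains $x^\circ$ and fixes at most $2m$ coordinates. An LP of $F$ whose cuts are harmless has a point $(x,0)$ with $x(N)>k$.*

Let $W$ be the set of free coordinates of $F$, and let $\bar z$ be the average of the $k$-points of $F$. Its coordinates in $W$ are equal, lie strictly between 0 and 1, and are multiples of $1/|W|$.

If $\gamma$ is tight at $(\bar z,0)$, it is tight at all $k$-points of $F$. Then $x^\circ\in F\subseteq F(\gamma)$, so the coefficients of $\gamma$ on $W$ are nonpositive. Hence we can increase all coordinates in $W$ by some $\delta>0$ and remain feasible.

With integral data and coefficients bounded by $M$, every positive slack at $(\bar z,0)$ is at least $1/|W|$. We can then take $\delta=1/(M|W|^2)$, which gives $x(N)\ge k+1/(nM)$.

*Step 4. Every cut is harmless.*

Suppose that $\alpha$ is the first cut that is not, and put $F=F(\alpha)$. Then $x^\circ\in F$, so $F$ fixes at most $m-1$ coordinates, and $t>0$ in $(*)$. Thus $\alpha$ is violated by every point $(x,0)$ with $x\in F$ and $x(N)>k$. We find such a point in the set for which $\alpha$ is required to be valid.

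If $\alpha$ has type (b), fix its prescribed variables to their values in $x^\circ$. Step 3, applied to the resulting subface of $F$, gives the point.

Let $\alpha$ have type (a), with basis $B$. Suppose it uses $r_1$ rows of variables $x_j$ and $r_2$ other rows, where $r_1+r_2\le m$. Let $J$ index the basic variables $x_j$. Let $Y\subseteq J$ index those that are free in $F$ and whose rows were not chosen. By Step 1,
$$|J\setminus Y|\le r_1+m-1,\qquad |Y|\ge 5m-(2m-1)=3m+1 .$$
Let $\mathcal R$ consist of the inequalities in $B$ and those whose slack rows were chosen, bounds excluded. They are all harmless. Let $\mathcal R^+$ consist of the members of $\mathcal R$ whose coefficients on $Y$ are equal and positive.

The basis contains $n-|J|$ bounds on $x$. Its other members are therefore linearly independent on the columns $J\cup\{y\}$. On these columns, the vectors that are constant on $Y$ form a space of dimension $|J\setminus Y|+2$. Hence
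$$|\mathcal R^+|\le|J\setminus Y|+2+r_2\le2m+1 .$$

Each $\gamma\in\mathcal R^+$ is harmless and has more than $m$ positive coefficients, so $x^\circ\notin F(\gamma)$. Unless $F(\gamma)$ is empty, mark one coordinate $j$ that $F(\gamma)$ fixes to $1-x^\circ_j$.

Set $z_j=x^\circ_j$ on the marked coordinates and on those fixed by $F$. At least $m\ge2$ coordinates of $Y$ remain. Set one of them to 0 and another to 1. We have now set at most $3m+2\le k$ coordinates, so we can complete $z$ to a $k$-point. It lies in $F$, and no member of $\mathcal R^+$ is tight at $(z,0)$. Both $Y_0=\{j\in Y\mid z_j=0\}$ and $Y_1=Y\setminus Y_0$ are nonempty.

Let $\gamma\in\mathcal R$ be tight at $(z,0)$, with $x$-coefficients $a$. For $i\in Y_1$ and $j\in Y_0$, the point $z-e_i+e_j$ is a $k$-point of $F$. Validity gives $a_j\le a_i$. Writing $\chi$ for incidence vectors, put
$$d^0=\frac{\chi^{Y_0}}{|Y_0|}-\frac{\chi^{Y_1}}{|Y_1|},\qquad d=d^0+\epsilon\chi^Y .$$
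If $a$ is not constant on $Y$, then $ad^0<0$. If it is constant on $Y$, the constant is nonpositive, because $\gamma\notin\mathcal R^+$. So, for small $\epsilon>0$, we have $ad\le0$ for every tight $\gamma\in\mathcal R$, while $d$ is positive on $Y_0$ and negative on $Y_1$.

For small $\delta>0$, the point $(z+\delta d,0)$ therefore satisfies $\mathcal R$ and the bounds, and its $x$ part lies in $F$. It is integral outside $Y$. By Section 2.5, it satisfies $\alpha$. But its coordinate sum is $k+\delta\epsilon|Y|>k$, a contradiction. This proves Step 4.

Finally, the leaf that contains $x^\circ$ is not small, and all cuts are harmless. Step 3 applied to this leaf proves (5).

Both linear terms in (5) have the right order. One cut from all the rows of an optimal tableau solves $(E)$, and complete enumeration has $2^n$ leaves.

The result for $(E)$ does not come from overlooking integral slacks. A valid inequality without $y$ is implied by the bounds, and the slack of an inequality with $y$ is not integer-valued. For $(E')$ the convention does matter. There, one fractional cut from an optimal tableau replaces exponentially many mixed integer cuts from feasible bases. In particular, the inclusion $P_{MIBF}\subseteq P_{FBF}$ listed in [14] requires slacks to be treated as integral.

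## 4 Complexity of the Tableau Closures

We now show that membership in each of the five tableau closures is strongly coNP-complete for pure 0,1 programs. A basis and a row certify nonmembership, so only hardness needs a proof. Each closure is a polytope described by inequalities of polynomial encoding length. For such polytopes, separation reduces to optimization in polynomial time [24]. It follows that linear optimization over each closure is NP-hard under Turing reductions.

**(6) Membership in $P_{FBF}$, $P_{FB}$, $P_{MIBF}$ and $P_{MIB}$ is strongly coNP-complete:**

The following form of the decoding problem is NP-complete [9]. Given a 0,1 matrix $Q$ of size $q\times h$ and a positive integer $K\le h$, is there a 0,1 vector $v$ with $Qv$ even, $v_1=1$ and $\|v\|_1\le K$? Its use for cutting planes goes back to Caprara and Fischetti [10]; see also [11, 18, 26].

We construct $P$ and $x^*$ such that $x^*\notin P_C$ if $v$ exists, and $x^*\in P_D$ otherwise. By (3), the point $\iota(x^*)$ then lies in any one of the four closures of $\hat P$ exactly when $v$ does not exist. All numbers involved are polynomially bounded.

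Let $T$ be the matrix with $h$ rows that has four copies of each column of $Q^\top$, $2q+2$ columns equal to $2e_i$ for each $i$, and one more column $2e_1$. Its first row sum is 2 modulo 4, and the others are 0 modulo 4. Put $\sigma=1/(K+1)$, $x^*=\frac12\mathbf 1$ and
$$P=\{x\mid 0\le x\le\mathbf 1,\ T(x-x^*)\le\sigma\mathbf 1\},$$
with the rows scaled to be integral. If $v$ is integral and $Qv$ is even, then $c=vT/2$ is integral and $cx^*\equiv v_1/2 \pmod 1$.

If $v$ solves the decoding problem, then $cx\le cx^*+\sigma K/2$ is valid for $P$. Since $\sigma K<1$, its Chvátal cut is $cx\le cx^*-1/2$. So $x^*\notin P_C$.

Conversely, suppose that a split cut for $(\pi,\pi_0)$ cuts off $x^*$. Then $\pi x^*=\pi_0+1/2$, and $\pi d<1/2$ whenever $x^*\pm d\in P$. By LP duality, some $\lambda$ satisfies
$$2\sigma\|\lambda\|_1+\|\pi-\lambda T\|_1<1.\tag{$**$}$$
Let $v_i$ be an integer nearest to $2\lambda_i$, and put $\epsilon_i=|2\lambda_i-v_i|$. On every column equal to $2e_i$ we have $\pi_j=v_i$. Otherwise that column would contribute at least $1-\epsilon_i$ to $(**)$, and a second such column at least $\epsilon_i$.

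Replacing $\lambda_i$ by $v_i/2$ saves at least $(2q+2)\epsilon_i$ on these columns and costs at most $(2q+\sigma)\epsilon_i$ elsewhere. So $(**)$ holds for $\lambda=v/2$. An odd entry of $Qv$ would contribute at least 2, so $Qv$ is even. Then $\pi-vT/2$ is integral, hence zero. It follows that $v_1$ is odd and $\|v\|_1\le K$. Thus $v$ modulo 2 solves the decoding problem.

**(7) Membership in $P_{IBF}$ is strongly coNP-complete:**

A different argument is needed here, since the closure of intersection cuts from all bases is the tractable lift-and-project closure [6, 14]. Take a CNF formula with $h$ clauses. Introduce a 0,1 variable $z$, and two 0,1 variables $p_e,q_e$ for each clause $e$ and for each literal occurrence $e$. For a clause $i$ and an occurrence $o$, put
$$\delta_i=2(p_i-q_i),\qquad t_o=1+2(p_o-q_o).$$
Let $P$ be defined by the bounds and

(i) $t_o-\delta_i\ge0$ and $t_o+\delta_i\ge0$ for each occurrence $o$ in clause $i$;

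(ii) $t_o+t_{o'}\ge1$ for occurrences $o,o'$ of complementary literals;

(iii) $(2h+1)(z-\frac12)=\sum_i\delta_i$, written as two inequalities.

Let $x^*\in P$ have all coordinates $1/2$, so that $\delta_i=0$ and $t_o=1$. We show that $x^*\notin P_{IBF}$ if and only if the formula is satisfiable.

Given a satisfying assignment, select a true occurrence $o(i)$ in each clause. There is a point of $P$ with $\delta=0$, $t_{o(i)}=0$ and all other $t_o=1$. So the $2h$ constraints (i) of the selected occurrences are tight at some vertex. Together with one inequality of (iii), whose slack we call $s$, they are linearly independent. Extend them to a feasible basis $B$. On $K_B$,
$$(2h+1)\,|z-\tfrac12|\le s+\sum_i|\delta_i|\le s+\sum_it_{o(i)} .$$
Hence $s+\sum_it_{o(i)}\ge h+1/2$ is an intersection cut for $z$. Its left side equals $h$ at $x^*$.

Now suppose that the formula is unsatisfiable, and let $B$ be any feasible basis. Moving $p_e$ and $q_e$ together to 0 or to 1 keeps $x^*$ in $P$. So only the disjunction $z\le0$ or $z\ge1$ could cut off $x^*$.

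If $B$ contains both constraints (i) of an occurrence $o$, then $t_o=0$ at the basic solution. By (ii), no two such occurrences are complementary. Since the formula is unsatisfiable, some clause $i_0$ has no such occurrence. Define a direction $d$ by the following changes:

- $z$ increases by $1/2$, $\delta_{i_0}$ by $3/2$, and every other $\delta_i$ by 1;
- for $o$ in clause $i_0$, $t_o$ increases by $1/2$ if $t_o-\delta_{i_0}\ge0$ is in $B$, and decreases by $1/2$ otherwise;
- the other $t_o$ and all sums $p_e+q_e$ are unchanged.

Equation (iii) is preserved. Each constraint (i) or (ii) in $B$ changes by at most 1, which is its slack at $x^*$. Each $p_e$ and $q_e$ changes by at most $3/8$. So both points $x^*\pm d$ lie in $K_B$, one with $z=1$ and the other with $z=0$. Therefore $x^*\in P_{IBF}$.

Two questions about the original formulation remain open. We do not know whether (1) holds with feasible bases only, or whether a polynomial version of (2) holds without redundant inequalities.
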